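# Communication-Optimal Convolutions with a Fixed Summation Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication-optimal tilings of convolutional layers may rearrange the terms of each sum, which changes floating-point results. We ask how many words must move between main memory and a cache of size $M$ when every sum is accumulated in the order of a given loop nest. For the standard layer we find the answer up to a constant factor, for every nesting of the summation loops and all loop bounds and strides, provided the filter is no smaller than the stride and no larger than the image. It can exceed the bound of Demmel and Dinh by a factor $\Theta(M^{1/2})$, and by no more.

We then consider a one-dimensional convolution with a symmetric filter, input channels summed innermost, and all three loop bounds at least $M$. Its optimal data reuse is $M^{1-1/\alpha+o(1)}$, where $\alpha$ is the sum-difference exponent from the arithmetic Kakeya problem. Published bounds give $0.437<1-1/\alpha\le 5/11$. Order-preserving schedules built from a bounded number of tilings, skewings and index splittings reach only $\Theta(M^{1/3})$, so they are polynomially suboptimal on this three-loop affine program.

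## 1 Introduction

Data movement accounts for much of the time and energy spent in convolutional neural nets (CNNs). Demmel and Dinh [DD18] determined how much of it is needed for the layer

$$
\begin{aligned}
&\text{for }\{b,c,k,w,h,r,s\}=0:\{B,C,K,W,H,R,S\}-1\\
&\qquad Out(k,h,w,b)\mathrel{+}=Image(r+\sigma_w w,\ s+\sigma_h h,\ c,\ b)\times Filter(k,r,s,c).
\end{aligned}\tag{1}
$$

If its $N=BCKWHRS$ iterations may run in any order, the optimal number of words moved with a cache of size $M$ is

$$
Q_{\rm free}=\Theta\Big(\max\Big(BKWH,\ \sigma_w\sigma_hBCWH,\ CKRS,\ \frac NM,\ N\Big(\frac{\sigma_w\sigma_h}{RSM}\Big)^{1/2}\Big)\Big).\tag{2}
$$

They attain this by splitting loop indices and tiling, and they propose extending the method to general loop nests for use in compilers.

A compiler usually does not have this freedom. Floating-point addition is not associative, so a transformation that must reproduce the original results keeps the terms of each output in their original order. It may still interleave different outputs in any way. We call such executions *order-preserving*. The restriction costs nothing for matrix multiplication. In this paper we determine what it costs for convolutions.

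Our first contribution is a stronger lower bound for (1), together with a matching algorithm:

$$
Q_{\rm ord}=\Theta\big(\max(BKWH,\ \sigma_w\sigma_hBCWH,\ CKRS,\ N/X)\big).
$$

The reuse factor $X$, given in (4), depends on how the summation loops are nested. For example, if the channel loop is innermost, $C\ge M^{1/2}$ and $BKWH\ge M$, then $X=M^{1/2}$. The advantage over matrix multiplication found in [DD18] then disappears entirely.

Our second contribution shows what happens with one more array reference. Consider the usual folded form of a symmetric filter, with the loops nested as written:

$$
\begin{aligned}
&\text{for }w=0:W-1,\quad\text{for }r=0:R-1,\quad\text{for }c=0:C-1\\
&\qquad Out(w)\mathrel{+}=\big(Image(w+r,c)+Image(w-r,c)\big)\times Filter(r,c).
\end{aligned}\tag{3}
$$

For $W,R,C\ge M$, the best possible number of iterations per word moved is as follows.

| Allowed executions | Optimal reuse |
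|---|---|
| Any order | $\Theta(M)$, by standard bounds and tiles |
| Order-preserving | $M^{1-1/\alpha+o(1)}$, where $0.437<1-1/\alpha\le5/11$ |
| Order-preserving, with a quasi-affine schedule of bounded size | $\Theta(M^{1/3})$ |

Here $\alpha$ is the sum-difference exponent studied by Bourgain and by Katz and Tao. Finding the communication exponent of (3) is therefore the same problem as finding $\alpha$, whose value, to our knowledge, has not been determined.

Quasi-affine schedules include the split-and-tile schedules of [DD18] and the transformations of polyhedral compilers such as [BHRS08], with arbitrary coefficients and tile sizes. So once the summation order must be respected, no bounded composition of these transformations is communication-optimal for all affine loop nests.

Section 2 defines the model, and Section 3 reviews earlier work. Sections 4 and 5 prove the lower and upper bounds for (1). Section 6 treats (3) and its analogues with any number of strides.

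## 2 CNN Model

As in [DD18], we assume $\sigma_w\le R\le\sigma_wW$ and $\sigma_h\le S\le\sigma_hH$.

To cover all loop orders at once, factor $C=C_0C_1C_2$ and identify a channel $c$ with a triple $(c_0,c_1,c_2)$, where $0\le c_i<C_i$. The *reference order* adds the terms of each output in lexicographic order of
$$(c_0,\ r,\ c_1,\ s,\ c_2).$$
Taking $C_0$, $C_1$ or $C_2$ equal to $C$ gives the nestings $(c,r,s)$, $(r,c,s)$ and $(r,s,c)$. The other three follow by exchanging the two spatial axes. Other factorizations describe loops with blocked channels.

The reference order determines a directed acyclic graph of values. Its sources are the entries of the input arrays, including the initial entries of $Out$. Each iteration forms its term, possibly through temporaries that belong to that iteration alone. It then adds the term to the previous partial sum of its output.

An *order-preserving execution* is any evaluation of this graph in the model of Hong and Kung [HK81]. Main memory is unbounded, holds the sources at the start, and must hold the results at the end. The cache holds $M$ words and starts empty. An operation needs its operands and its result in cache. Any value may be stored, reloaded or recomputed. The cost is the number of loads and stores, and $Q_{\rm ord}$ is the least possible cost.

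Our bounds involve three pairs of parameters:

| $j$ | $F_j$ | $\Pi_j$ |
|---|---|---|
| 0 | $1$ | $1$ |
| 1 | $\lceil S/\sigma_h\rceil$ | $\sigma_hC_2$ |
| 2 | $\lceil R/\sigma_w\rceil\lceil S/\sigma_h\rceil$ | $\sigma_w\sigma_hC_1C_2$ |

Define

$$
X=\max_{j\in\{0,1,2\}}\ \min\Big(\big(F_j\min(M,BKWH)\big)^{1/2},\ \frac{M}{\Pi_j}\Big).\tag{4}
$$

Informally, $j$ is the number of spatial directions in which an algorithm exploits the overlap of windows. Doing so gains a factor $F_j^{1/2}$. In return, the reference order forces the cache to be divided among $\Pi_j$ groups of terms that share no inputs.

## 3 Review of Earlier Work

Classical $n\times n$ matrix multiplication moves $\Omega(n^3/M^{1/2})$ words [HK81]. Square tiles attain this when the matrices do not fit in cache, and they can visit each inner product in its original order.

Christ et al. [CDK+13] extended the lower bound to affine array references using Hölder–Brascamp–Lieb (HBL) inequalities. Demmel and Rusciano [DR16] showed that parallelepiped tiles attain it for large loop nests without dependences. Dinh and Demmel [DD20] handled arbitrary loop bounds when the subscripts are subsets of the loop indices.

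For CNNs, Chen et al. [CDD+22] refined (2) with explicit constants, mixed precision and parallel bounds. Zhang, Xiao and Tan [ZXT21] gave pebbling bounds for direct and Winograd convolution, and Olivry et al. [OLP+20] derive bounds automatically from dependence graphs. We know of no earlier tight bound for (1) as a function of the summation order. Beaumont et al. [BELV22] showed that non-rectangular blocks improve on the usual tilings of symmetric matrix kernels by a constant factor. The gap in Section 6 is a power of $M$.

We also need a problem from additive combinatorics. Fix a set $\Sigma$ of $d\ge2$ integers, and write $\pi_\sigma(w,r)=r+\sigma w$. Call a finite set $G\subset\mathbb Z^2$ a *front* if its points have distinct first coordinates, and put
$$\|G\|=\max_{\sigma\in\Sigma}|\pi_\sigma(G)|.$$
The *sum-difference exponent* $\alpha(\Sigma)$ is the least $\alpha$ such that

$$
|G|\le\|G\|^{\alpha}\quad\text{for every front }G.\tag{5}
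$$

Any two of the projections determine a point, so $1\le\alpha(\Sigma)\le2$.

For $\Sigma=\{-1,0,1\}$, substitute $a=r+w$ and $b=r-w$. The problem is then to bound the number of differences $a-b$ in a set of pairs on which $a$, $b$ and $a+b$ each take at most $n$ values. Bourgain [Bou99] obtained the first exponent below 2. Katz and Tao [KT99] proved that there are at most $n^{11/6}$ differences. Lemm [Lem15], improving an example of Ruzsa, gave sets with at least $n^{1.77898}$ differences. Thus

$$
1.77898\le\alpha(\{-1,0,1\})\le 11/6.\tag{6}
$$

Up to a linear change of variables, the statement $\inf_\Sigma\alpha(\Sigma)=1$ is the arithmetic Kakeya conjecture of Katz and Tao; see [GR19].

## 4 Communication Lower Bounds

**Theorem 1.** *Under the assumptions of Section 2, every order-preserving execution of (1) moves at least*
$$\max\big(BKWH,\ \sigma_w\sigma_hBCWH,\ CKRS,\ N/(144X)\big)$$
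*words.*

The first three terms count entries of $Out$, $Image$ and $Filter$ that must be loaded. The rest of this section proves the fourth.

### 4.1 Rounds and slices

Divide an execution of cost $Q$ into *rounds* of $M$ loads and stores each, with possibly fewer in the last. A value is *supplied* to a round if it is in cache when the round begins or is loaded during the round. Let $n\le2M$ be the number of supplied values. Let $V$ be the set of iterations whose partial sums are computed for the first time in the round.

The cache starts empty, so the values of $n$ over all rounds add up to at most $2Q$. Hence

$$
\text{if }|V|\le xn\text{ in every round, then }Q\ge\frac{\text{number of iterations}}{2x}.\tag{7}
$$

Suppose the iterations are partitioned into *slices* so that no entry of a read-only array is used in two different slices. Write $V_z$ for the part of $V$ in slice $z$.

**Lemma 4.1.** *In every round:*

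*(a) The iterations of $V$ that belong to one output form an interval of its reference order. At most $2M$ of these intervals are nonempty.*

*(b) There are integers $n_z\ge0$ with $\sum_zn_z\le n$ such that each read-only array reference takes at most $n_z$ different subscripts on $V_z$.*

*Proof.* (a) The partial sums of an output are first computed in their reference order, which gives an interval. Consider the lowest-numbered partial sum of this output that is computed or recomputed in the round. Its predecessor must have been supplied. Different outputs give different supplied values.

(b) Let $n_z$ count the supplied values that are either read-only entries used in slice $z$ or temporaries of iterations in slice $z$. If an iteration of $V_z$ has no supplied temporary, its term was formed entirely within the round, so all its array operands were supplied. Each remaining iteration contributes at most one more subscript per reference, and we charge it to one of its supplied temporaries. $\square$

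For (1), the slice of an iteration is
$$z=(c,\ r\bmod\sigma_w,\ s\bmod\sigma_h).$$
This can be read off from either its $Image$ subscript or its $Filter$ subscript. The two subscripts together determine the iteration, so

$$
|V_z|\le n_z^2.\tag{8}
$$

### 4.2 Proof of the lower bound $N/(144X)$

A short interval visits each slice only a few times, while a long interval must spread its work over many slices. To make this precise, set
$$\ell_1=3\sigma_hC_2,\qquad \ell_2=3\sigma_wC_1SC_2\ \ge\ \ell_1.$$
An interval $I$ has *type* 0 if $|I|<\ell_1$, type 1 if $\ell_1\le|I|<\ell_2$, and type 2 otherwise.

The *1-class* of a term is $(s\bmod\sigma_h,\ c_2)$, and its *2-class* is $(r\bmod\sigma_w,\ c_1,\ s\bmod\sigma_h,\ c_2)$. All terms lie in one 0-class. The number of $j$-classes is $\Pi_j$, and each is a union of slices.

**Lemma 4.2.** *An interval $I$ of type $j$ has at most $6F_j$ terms in each slice, and at least $|I|/(12\Pi_j)$ terms in each $j$-class.*

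*Proof.* Let $\sigma\le L$, and consider the periodic sequence $0,1,\dots,L-1,0,1,\dots$. Any $3\sigma$ consecutive entries contain each residue modulo $\sigma$ at least once, because they include $\sigma$ consecutive integers. They contain it at most six times, because any $\sigma$ consecutive entries form at most two increasing runs.

Among $\ell_1$ consecutive terms, exactly $3\sigma_h$ have a given $c_2$. Their values of $s$ are consecutive entries of this sequence with $L=S$. So each 1-class occurs between one and six times.

Among $\ell_2$ consecutive terms, exactly $3\sigma_w$ have a given $(c_1,s,c_2)$. Their values of $r$ are consecutive entries of the sequence with $L=R$. So each 2-class occurs at least $\lfloor S/\sigma_h\rfloor\ge S/(2\sigma_h)$ times and at most $6\lceil S/\sigma_h\rceil$ times.

These upper bounds also hold for shorter intervals, which proves the first claim for types 0 and 1. For type 2, an output has at most $F_2$ terms in a slice altogether.

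The second claim is trivial for $j=0$. For $j=1,2$, the interval contains at least $|I|/(2\ell_j)$ disjoint blocks of length $\ell_j$. This gives at least $|I|/(6\Pi_1)$ and $|I|/(12\Pi_2)$ terms per class, respectively. $\square$

*Proof of Theorem 1.* Fix a round, let $V^j$ be the union of its intervals of type $j$, and put $\mu=\min(M,BKWH)$. There are at most $2\mu$ nonempty intervals. By Lemma 4.2 and (8),
$$
|V^j|\le\sum_z\min(12F_j\mu,\ n_z^2)\le\sum_zn_z(12F_j\mu)^{1/2}\le n(12F_j\mu)^{1/2}.
$$

In some $j$-class the numbers $n_z$ add up to at most $n/\Pi_j$. By (8), that class contains at most $(n/\Pi_j)^2$ iterations of $V$. By Lemma 4.2, it contains at least $|V^j|/(12\Pi_j)$ of them. Therefore
$$|V^j|\le 12n^2/\Pi_j\le24\,nM/\Pi_j.$$

Together the two estimates give $|V^j|\le24nX$. Hence $|V|\le72nX$, and (7) completes the proof. $\square$

## 5 Communication-Optimal Algorithms

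**Theorem 2.** *Under the assumptions of Section 2, and for $M\ge8$, some order-preserving execution of (1) moves*
$$O\big(\max(BKWH,\ \sigma_w\sigma_hBCWH,\ CKRS,\ N/X)\big)$$
*words. It recomputes nothing and stores only final outputs.*

The algorithm combines the index splitting of [DD18] with loop skewing [Wol86]. It keeps a tile of outputs in cache and delays some of them, so that neighboring outputs need the same image entry at the same time.

### 5.1 Choosing the tiles and the skew

Round $B$, $K$, $W$, $H$, $R'=\lceil R/\sigma_w\rceil$ and $S'=\lceil S/\sigma_h\rceil$ up to powers of two, and enlarge the filter to $R=\sigma_wR'$ and $S=\sigma_hS'$. This changes the claimed bound by a constant factor, and the added iterations can simply be skipped. We still have $R'\le W$ and $S'\le H$. Now $F_1=S'$ and $F_2=R'S'$. Write $P=BWH$.

Let $X'$ be the value of (4) with $M'=M/8$ in place of $M$, and let $j$ be the smallest index attaining the maximum. Let $x$ be the largest power of two not exceeding $X'$. Then $x\ge\max(1,X/16)$, and

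$$
x^2\le F_j\min(M',KP),\qquad \Pi_jx\le M'.\tag{9}
$$

If $j=2$, then $x\ge S'$. Otherwise we would have $X'<S'\le KP$ and $X'\le M'/\Pi_2\le M'/\Pi_1$, so the term with index 1 would also be at least $X'$.

Define the following powers of two:
$$
\rho=\min(x,F_j),\quad f=\min(x,KF_2),\quad g=\min(x,P),\quad b_k=\min(K,f/\rho),\quad \lambda=\frac{f}{\rho b_k}.
$$
If $\lambda>1$, then $b_k=K$ and $\rho<f\le x$, so $\rho=F_j$ and $\lambda=f/(KF_j)$. Using (9) in this case, we obtain in all cases

$$
\lambda\le F_2/F_j,\qquad \lambda g\le P.\tag{10}
$$

Factor $\rho=\rho_1\rho_2$ and $\lambda=pq$ into powers of two as follows.

| $j$ | $(\rho_1,\rho_2)$ | $(p,q)$ |
|---|---|---|
| 0 | $(1,1)$ | any with $p\le R'$ and $q\le S'$ |
| 1 | $(1,\rho)$ | $(\lambda,1)$ |
| 2 | $(\rho/S',\ S')$ | $(1,1)$ |

In each row, one of $p,\rho_1$ equals 1 and one of $q,\rho_2$ equals 1. Also $p\rho_1\le R'$ and $q\rho_2\le S'$.

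Since $\lambda\rho\le\lambda g\le P$, we can choose powers of two with
$$
b_b\le B,\qquad p\rho_1\le b_w\le W,\qquad q\rho_2\le b_h\le H,\qquad b_bb_wb_h=\lambda g.
$$
Partition $Out$ into aligned tiles of size $b_k\times b_h\times b_w\times b_b$. A tile has $fg/\rho$ entries. This is at most $x^2/F_j$ when $\rho=F_j$, and at most $x$ when $\rho=x$. By (9), it is at most $M'$ in either case.

### 5.2 Proof of Theorem 2

Process the tiles one at a time, keeping the partial sums of the current tile in cache. Write $r=\sigma_wr'+r''$ and $s=\sigma_hs'+s''$, with $0\le r''<\sigma_w$ and $0\le s''<\sigma_h$. Set
$$u=r'+(w\bmod p),\qquad v=s'+(h\bmod q).$$
Execute the iterations of the tile in lexicographic order of the label
$$(c_0,\ u,\ r'',\ c_1,\ v,\ s'',\ c_2),$$
breaking ties arbitrarily. For a fixed output, $u$ and $v$ differ from $r'$ and $s'$ by constants. Its terms are therefore added in the reference order.

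Group consecutive labels into *batches*:

- For $j=0$, a batch is a single label.
- For $j=1$, it fixes $(c_0,u,r'',c_1)$ and an aligned block of $\rho_2$ values of $v$.
- For $j=2$, it fixes $c_0$ and an aligned block of $\rho_1$ values of $u$.

Each batch covers $\Pi_j$ slices, $\rho_1$ values of $u$ and $\rho_2$ values of $v$. There are $C\sigma_w\sigma_h$ slices, and $u<2R'$ and $v<2S'$. So a tile has at most $4CRS/(\Pi_j\rho)$ batches.

In one slice, a batch uses at most $b_k(p\rho_1)(q\rho_2)=f$ filter entries. Its image entries are determined by $b$ and by
$$w+r'=u+p\lfloor w/p\rfloor,\qquad h+s'=v+q\lfloor h/q\rfloor.$$
The first expression takes at most $b_w/p$ values if $\rho_1=1$, and at most $b_w+\rho_1\le2b_w$ values if $p=1$. Likewise, the second takes at most $2b_h/q$ values. So the batch uses at most $4g$ image entries per slice.

Load all these entries at the start of the batch. They occupy at most $\Pi_j(f+4g)\le5M'$ words, so they fit together with the tile and two words of scratch space.

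There are $KP\rho/(fg)$ tiles. The total cost is at most
$$
2KP+\frac{KP\rho}{fg}\cdot\frac{4CRS}{\Pi_j\rho}\cdot\Pi_j(f+4g)
=2KP+\frac{4N}{g}+\frac{16N}{f}
\le 2KP+\frac{20N}{x}+\frac{4N}{P}+\frac{16N}{KF_2}.
$$
Since $N/P=CKRS$ and $N/(KF_2)=\sigma_w\sigma_hBCWH$, this is the claimed bound. $\square$

### 5.3 Observations

With unit strides and the channel loop outermost, the order costs nothing. Here $\Pi_2=1$, and the only term not already in (2) is $N/(F_2KP)^{1/2}$. This is the geometric mean of the sizes $BCWH$ and $CKRS$.

With the channel loop innermost, the order can be expensive. Take unit strides, $C,K\ge M^{1/2}$ and $BWH\ge M$. Then $X=M^{1/2}$, and
$$Q_{\rm ord}/Q_{\rm free}=\Theta\big(\min(RS,M)^{1/2}\big).$$
This is exactly the factor by which [DD18] improves on the reuse of matrix multiplication.

The ratio is always $O(M^{1/2})$. Indeed, with $\mu=\min(M,BKWH)$ we have $X\ge\mu^{1/2}$, while the terms $CKRS$ and $N/M$ of (2) give $Q_{\rm free}=\Omega(N/\mu)$.

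## 6 Application to Symmetric Filters and Multiple Strides

Let $\Sigma=\{\sigma_1,\dots,\sigma_d\}$ be a set of $d\ge2$ integers, and let $\Phi$ be a fixed arithmetic expression that uses all of its $d$ arguments. Consider

$$
\begin{aligned}
&\text{for }w=0:W-1,\quad\text{for }r=0:R-1,\quad\text{for }c=0:C-1\\
&\qquad Out(w)\mathrel{+}=\Phi\big(A_1(r+\sigma_1w,\ c),\ \dots,\ A_d(r+\sigma_dw,\ c)\big).
\end{aligned}\tag{11}
$$

The reference order is lexicographic in $(r,c)$. The arrays may coincide, or be reflections of one another in the first subscript. Thus (3) is the case $\Sigma=\{-1,0,1\}$.

Throughout this section, **we assume $W,R,C\ge M$**, and that $M$ exceeds a constant. All constants may depend on $\Sigma$ and $\Phi$.

**Theorem 3.** *Let $\beta=1-1/\alpha(\Sigma)$. Every order-preserving execution of (11) moves $\Omega(WRC/M^{\beta})$ words. For every $\varepsilon>0$, some order-preserving execution moves $O_\varepsilon(WRC/M^{\beta-\varepsilon})$ words.*

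In particular, the arithmetic Kakeya conjecture is equivalent to the following statement: for every $\varepsilon>0$, some nest of the form (11) has order-preserving reuse $O(M^\varepsilon)$.

To compare this optimum with loop transformations, we define a *quasi-affine schedule of size $D$*. It introduces integer variables $y_1,\dots,y_D$, each by one of the rules
$$
y_i=\lfloor \ell/a\rfloor\qquad\text{or}\qquad y_i=\begin{cases}\ell'&\text{if }\ell\ge0,\\ \ell''&\text{otherwise.}\end{cases}
$$
Here $a$ is a positive integer, and $\ell,\ell',\ell''$ are integer affine forms in $w,r,c,y_1,\dots,y_{i-1}$. All coefficients may depend arbitrarily on $W,R,C$ and $M$.

A fixed tuple of at most $D$ of these variables is the *time stamp* of an iteration, and different iterations must have different stamps. An execution *follows* the schedule if it first computes the partial sums in lexicographic order of their stamps. Its use of the cache is unrestricted. A loop interchange, skewing, tiling, index splitting or affine case distinction adds only a bounded number of variables per loop.

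**Theorem 4.** *Every order-preserving execution of (11) that follows a quasi-affine schedule of size $D\ge2$ moves at least*
$$2^{-O(D\log D)}\,WRC/M^{1/d}$$
*words. Some order-preserving execution that follows a schedule of size $d+3$ moves $O(WRC/M^{1/d})$ words.*

Since $1-1/1.77898>0.4378$, these theorems and (6) give the following.

**Corollary 6.1.** *For the symmetric filter (3) with $W,R,C\ge M$, the cost $Q_{\rm ord}$ is $\Omega(WRC/M^{5/11})$ and $O(WRC/M^{0.437})$. An order-preserving execution that follows a quasi-affine schedule of size $o(\log M/\log\log M)$ costs $\Omega(M^{0.1})$ times the optimum.*

### 6.1 Proof of the lower bound $WRC/M^\beta$

Apply Lemma 4.1 with the channels $c$ as slices. Two of the subscripts determine an iteration, so $|V_c|\le n_c^2$.

An interval $I$ of length at least $C$ has at least $|I|/(2C)$ terms in every channel. Some channel has $n_c\le n/C$. So all such intervals together contain at most $2C(n/C)^2\le4n$ iterations.

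For the shorter intervals, define
$$G_c=\{(w,r):\ (w,r,c)\in V,\ (w,r-1,c)\notin V\}.$$
For fixed $w$ and $c$, the values of $r$ that occur in $V$ are consecutive. Hence $G_c$ is a front. By Lemma 4.1, $|G_c|\le2M$ and $\|G_c\|\le n_c$.

An interval shorter than $C$ has at most one term in channel $c$, and that term is counted by $G_c$. Therefore

$$
|V|\le4n+\sum_c|G_c|.\tag{12}
$$

By (5), $|G_c|=|G_c|^{\beta}|G_c|^{1/\alpha(\Sigma)}\le(2M)^\beta n_c$. So $|V|\le(4+(2M)^\beta)\,n$, and (7) gives the lower bound of Theorem 3. $\square$

### 6.2 Attaining the lower bounds

Conversely, any front can be used as a table of delays. Put $m=\lfloor M/(d+2)\rfloor$.

**Lemma 6.2.** *Let $G=\{(w,r_w)\}$ be a front of at most $m$ points whose second coordinates differ by at most $\Delta$, and let $w_0$ be an integer. Any set of outputs of the form $w_0+w$, with $(w,r_w)\in G$, can be computed in the reference order while moving at most $2|G|+d(R+\Delta)C\|G\|$ words.*

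*Proof.* Keep these outputs in cache, and run through the pairs $(u,c)$ in lexicographic order. At step $(u,c)$, output $w_0+w$ adds its term with $r=u+r_w$ and channel $c$, provided $0\le r<R$. This respects the reference order, and at most $R+\Delta$ values of $u$ are needed.

At this step, the first subscript of $A_i$ is $u+\sigma_iw_0+\pi_{\sigma_i}(w,r_w)$. It takes at most $\|G\|$ values. We load these entries for every $i$, which keeps at most $(d+1)m+O(1)\le M$ words in cache. $\square$

**An explicit example.** Let $\Sigma=\{-1,0,1\}$, and let $3^t$ be the largest power of three not exceeding $m$. For $0\le w<3^t$, obtain $r_w$ from the ternary expansion of $w$ by changing every digit 2 to 0.

The possible digit pairs are $(0,0)$, $(1,1)$ and $(2,0)$. On them, each of $r$, $r+w$ and $r-w$ takes two values. This front is a Sierpiński triangle, built on the three-point configuration behind Ruzsa's example (see [KT99, Lem15]). It has $3^t$ points and $\|G\|\le2^t$.

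Applying Lemma 6.2 to consecutive blocks of $3^t$ outputs gives reuse $\Omega((3/2)^t)=\Omega(M^{0.369})$. This already beats $M^{1/3}$ without using (6). Its schedule is quasi-affine of size $O(\log M)$. So the size that Theorem 4 requires for a polynomial gain is correct up to a factor $O(\log\log M)$.

The first coordinates of a nearly extremal front may be very sparse. We compress them by a random dilation, a device used by Green and Ruzsa [GR19].

**Lemma 6.3.** *For every $\varepsilon>0$ there is a front $G'\subset[0,m)^2$ with $|G'|\ge m/3$ and $\|G'\|=O_\varepsilon(m^{1/\alpha(\Sigma)+\varepsilon})$.*

*Proof.* Choose a front $G_0$ with $|G_0|\ge2$ and $\|G_0\|\le|G_0|^{1/\alpha(\Sigma)+\varepsilon}$. For a large integer $L$, the sums $\sum_{i<t}L^ig_i$ with $g_i\in G_0$ form a front of $|G_0|^t$ points. Each of its projections has at most $\|G_0\|^t$ elements. Take the least $t$ with $|G_0|^t\ge m$, and keep $m$ of the points. The resulting front $G$ has $\|G\|=O_\varepsilon(m^{1/\alpha(\Sigma)+\varepsilon})$.

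For $\theta$ uniform in $[0,1)$, let $\chi(a)=\lfloor m\{\theta a\}\rfloor$, where the braces denote the fractional part. Two distinct integers have the same image with probability at most $2/m$. So for some $\theta$, at most $3m$ ordered pairs of first coordinates of $G$ have equal images, counting the diagonal pairs. By Cauchy–Schwarz, there are at least $m/3$ distinct images.

Keep one point $(w,r)$ for each image, and let $G'$ consist of the points $(\chi(w),\chi(r))$. For every $\sigma\in\Sigma$,
$$\chi(r)+\sigma\chi(w)-\chi(r+\sigma w)=mi+i'$$
for some integers $i,i'$ of absolute value at most $|\sigma|+1$. Therefore $|\pi_\sigma(G')|\le(2|\sigma|+3)^2|\pi_\sigma(G)|$. $\square$

*Proof of the upper bound in Theorem 3.* Shift the first coordinates of $G'$ by a uniformly random integer in $(-m,m)$. A given element of $[0,m)$ is covered with probability at least $1/6$. Hence some $O(\log m)$ shifts cover all of $[0,m)$.

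Split the outputs into blocks of $m$, assign each output to one shift that covers it, and apply Lemma 6.2 to each shift. Since $W,R,C\ge m$, the cost is
$$
O_\varepsilon\Big(\frac Wm\cdot\log m\cdot RC\,m^{1/\alpha(\Sigma)+\varepsilon}\Big)=O_\varepsilon\big(WRC/M^{\beta-2\varepsilon}\big).
$$
As $\varepsilon$ is arbitrary, this proves the claim. $\square$

*Proof of the upper bound in Theorem 4.* Let $t=\lfloor m^{1/d}\rfloor$. For $w=\sum_{i=1}^dw_it^{i-1}$ with digits $0\le w_i<t$, set $r_w=-\sum_i\sigma_iw_it^{i-1}$. Then $r_w+\sigma_iw$ does not depend on $w_i$, so $\|G\|\le t^{d-1}$. Also $\Delta=O(M)$.

Lemma 6.2, applied to consecutive blocks of $t^d$ outputs, gives cost $O(WRC/t)$. The time stamp is
$$\big(\lfloor w/t^d\rfloor,\ \ r-r_{w\bmod t^d},\ \ c,\ \ w\big).$$
It needs the $d$ variables $\lfloor w/t^i\rfloor$ and three affine forms. $\square$

### 6.3 Proof of the lower bound for quasi-affine schedules

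Fronts produced by quasi-affine schedules come from the integer points of convex sets. We show that such fronts obey a stronger inequality than (5). We use three standard facts about convex bodies in $\mathbb R^e$.

1. **Flatness** [KL88]. If a convex body contains no integer point, then some nonzero integer linear form varies by at most $O(e^2)$ on it.
2. **Centroids.** A convex body $\mathcal K$ with centroid $\gamma$ satisfies $\gamma-\mathcal K\subset e(\mathcal K-\gamma)$. Consequently $\gamma+(\mathcal K-\mathcal K)/(e+1)\subset\mathcal K$.
3. **Dilation.** If $U=-U$ is a convex body, $\Lambda$ is a subgroup of $\mathbb Z^e$, and $t\ge1$, then $|tU\cap\Lambda|\le(4t+1)^e|U\cap\Lambda|$. This holds because a volume argument covers $tU$ by at most $(4t+1)^e$ translates of $U/2$.

**Lemma 6.4.** *Let $Y$ be the set of integer points of a compact convex subset of $\mathbb R^e$. Let $\psi:\mathbb Z^e\to\mathbb Z^2$ be an affine map whose first coordinate is injective on $Y$. Then*
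$$|Y|^{1-1/d}\le\Gamma_e\,\|\psi(Y)\|,\qquad\text{where }\Gamma_e=2^{O(e\log(e+1))}.$$

*Proof.* We use induction on $e$, with $\Gamma_0=1$. Assume $Y$ is nonempty, and let $\mathcal K$ be its convex hull.

The integer points of a rational hyperplane, if there are any, form an affine copy of $\mathbb Z^{e-1}$. So if $J$ such hyperplanes cover $Y$, the inequality holds with constant $J\Gamma_{e-1}$. In particular, we may assume that $\mathcal K$ has full dimension.

Let $\gamma$ be its centroid, and put $U=(\mathcal K-\mathcal K)/(2e+2)$. By Fact 2, $\gamma+2U\subset\mathcal K$. If $\gamma+U$ contains no integer point, then by Fact 1 the set $Y$ is covered by $O(e^3)$ rational hyperplanes. This gives the constant $O(e^3)\Gamma_{e-1}$.

Otherwise, choose an integer point $z\in\gamma+U$. Then $z+(U\cap\mathbb Z^e)\subset Y$. Let $(\psi_w,\psi_r)$ be the linear part of $\psi$. The injectivity assumption gives

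$$
v\in U\cap\mathbb Z^e\ \text{ and }\ \psi_w(v)=0\quad\Longrightarrow\quad v=0.\tag{13}
$$

Let $\delta=1/(2d\max_{\sigma\in\Sigma}|\sigma|^d)$. For each $\sigma\in\Sigma$, define
$$\Lambda_\sigma=\{v\in\mathbb Z^e:\psi_r(v)+\sigma\psi_w(v)=0\},\qquad E_\sigma=\delta U\cap\Lambda_\sigma.$$
Two points of $Y$ with the same image under $\pi_\sigma\circ\psi$ differ by an element of $(2e+2)U\cap\Lambda_\sigma$. By Fact 3,

$$
|Y|\le\kappa\,|E_\sigma|\,\|\psi(Y)\|,\qquad \kappa=\big(8(e+1)/\delta+1\big)^e.\tag{14}
$$

We claim that addition maps $\prod_\sigma E_\sigma$ injectively into $U\cap\mathbb Z^e$. The sums lie in $U$ because $d\delta\le1$. For injectivity, suppose $\sum_\sigma v_\sigma=0$ with $v_\sigma\in2\delta U\cap\Lambda_\sigma$. Put
$$\xi_i=\sum_\sigma\sigma^iv_\sigma\qquad(0\le i<d),$$
with $0^0=1$. By the choice of $\delta$, each $\xi_i$ lies in $U\cap\mathbb Z^e$. The definition of $\Lambda_\sigma$ gives $\psi_w(\xi_{i+1})=-\psi_r(\xi_i)$.

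Since $\xi_0=0$, repeated use of (13) shows that every $\xi_i$ vanishes. The Vandermonde matrix $(\sigma^i)$ is invertible, so every $v_\sigma$ vanishes. This proves the claim.

It follows that $\prod_\sigma|E_\sigma|\le|U\cap\mathbb Z^e|\le|Y|$. Multiplying (14) over all $\sigma$ gives
$$|Y|^{d}\le\kappa^d\,|Y|\,\|\psi(Y)\|^d.$$
We may therefore take $\Gamma_e=\max(\kappa,\ O(e^3)\Gamma_{e-1})$, which has the stated growth. $\square$

*Proof of the lower bound in Theorem 4.* Fix a round with $V$ nonempty, and fix a channel $c$. The set $V$ consists of the iterations whose stamps lie between two fixed tuples. Lift each $(w,r)\in[0,W)\times[0,R)$ to
$$\big(w,\ r,\ y(w,r,c),\ y(w,r-1,c)\big)\in\mathbb Z^{2D+2},$$
where $y=(y_1,\dots,y_D)$. The rules define $y$ for all integer arguments, including $r-1=-1$.

Partition the lifted points according to the following data:

- whether $r=0$;
- the outcome of every conditional in both evaluations of $y$;
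- whether each coordinate of either stamp is less than, equal to or greater than the corresponding coordinate of each of the two fixed tuples.

There are $2^{O(D)}$ parts, and the part of $(w,r)$ determines whether it belongs to $G_c$.

The rule $y_i=\lfloor\ell/a\rfloor$ is equivalent to $0\le\ell-ay_i\le a-1$. So each part is a finite set consisting of all integer solutions of a system of linear inequalities. It is thus the set of integer points of its own convex hull.

On a part that lies over $G_c$, the coordinate $w$ is injective, because $G_c$ is a front and each point has one lift. Apply Lemma 6.4 to these parts, with $\psi$ the projection to $(w,r)$, and add the results. This gives
$$|G_c|^{1-1/d}\le2^{O(D\log D)}n_c.$$

Since $|G_c|\le2M$, we get $|G_c|\le2^{O(D\log D)}M^{1/d}n_c$. Substituting in (12) and applying (7) proves the theorem. $\square$

## 7 Conclusions and Future Work

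For the standard CNN layer, a fixed summation order raises the communication cost by a factor of up to $\Theta(M^{1/2})$, and skewed tilings remain optimal. With a third input reference, the optimal exponent can be a sum-difference exponent, and quasi-affine schedules of bounded size can miss it by a power of $M$. Several questions remain.

**Other notions of reproducibility.** Our bounds concern evaluations of one given graph of operations. They do not restrict methods that define a different reproducible result, such as order-independent summation [DN13]. It would be useful to have tight bounds for other fixed summation trees, including pairwise summation.

**Small bounds and implementation.** Section 6 treats a single signal and a single output channel, with $W,R,C\ge M$. Its separation is asymptotic, and we have not benchmarked the schedules. The cost of (3) for short filters is left open.

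**General loop nests.** Theorem 3 shows that a formula for the order-preserving cost of all affine loop nests would determine every exponent $\alpha(\Sigma)$. A more accessible goal is to characterize the nests for which, as for (1), a quasi-affine schedule of bounded size is optimal.
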